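# Factor adjustment in multiple testing: From factor models to arbitrary covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of factor-adjusted multiple testing assumes that removing a few latent factors leaves weakly correlated errors. We prove that every covariance matrix has such a structure. From any $m\times m$ covariance matrix one can remove $r$ factors so that the residual *correlation* matrix has largest eigenvalue at most $m/(r+1)$. The bound is sharp for all $m$ and $r$, and principal components can miss it however many are removed.

We then determine when the adjustment can be learned from $n$ observations. The setting is a Gaussian linear model with $m$ responses, at most $n/2$ covariates and an arbitrary unknown positive definite covariance matrix. Each response is tested for a fixed number of linear constraints. Effects are drawn independently and vanish with probability $\pi_0$. A nonzero standardized effect falls in any ball of a given radius with probability at most $a$; the case $a=1$ allows arbitrary effects. We ask for $p$-values whose empirical null distribution is asymptotically uniform and whose power, at every fixed threshold, matches that of every oracle observing $r_0$ latent factors. Such $p$-values exist if and only if $\pi_0>a(1-\pi_0)$ and $r_0=o(\min\{m,n\})$. When the standardized effects have a fixed atomless distribution, the false discovery proportion is consistently estimated for every $\pi_0>0$. The procedure is randomized, and we claim neither rates nor computational efficiency for it.

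**MSC 2020 subject classifications:** Primary 62H15, 62H25; secondary 62J15.

**Keywords and phrases:** Approximate factor model, chi-squared distribution, deconvolution, factor-adjusted procedure, false discovery proportion, oracle power.

## Contents

1. Introduction
2. Testing framework for an arbitrary covariance matrix
3. Testing $k$ linear constraints when the covariance matrix is unknown
4. An adjustment algorithm without an initial subset
5. Concluding remarks

Appendices: A. Notation index; B. Proofs of Theorem 1 and Proposition 1; C. Consistency of the adjustment algorithm; D. Necessity of the two conditions

## 1. Introduction

When thousands of genes or voxels are tested at once, dependence among the test statistics does harm in two ways. It makes the false discovery proportion (FDP) fluctuate, and it hides signals under shared noise. Even the expected FDP of the Benjamini–Hochberg procedure ([2]) can exceed its nominal level for correlated two-sided normal tests ([5]; [21]). Factor adjustment ([20]; [12]) addresses both problems by subtracting estimated common factors before the tests are carried out.

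The guarantees for this approach rest on a factor model. Du and Zhang [6] developed it for chi-squared statistics. They assume pervasive factors, fewer than $\sqrt n$ in number, and weakly correlated idiosyncratic errors with variances bounded away from zero and infinity. They also need an initial subset of units whose non-null fraction is $o(1/n)$. Factor or eigenvalue structure is likewise assumed in [7], [9] and [26], and in [10], which permits weaker factors. Harada [13] allows a non-vanishing proportion of signals, with a guarantee for known loadings, a fixed number of factors and diverging signals.

Two earlier results concern general dependence. Leek and Storey [20] show that a latent kernel exists, but its dimension may equal the sample size. Fan, Han and Gu [8] show that removing principal components makes the residual *covariances* small on average. An adjusted statistic, however, is divided by its residual standard deviation, so what matters is the residual *correlation*. Remark 1 of [6] draws this distinction and notes that it disappears when the residual variances stay away from zero and infinity. That restriction excludes the cases in which adjustment gains the most power. Work on low-rank plus diagonally dominant matrices ([16]) and on rescalable matrices ([17]) takes the required structure as a hypothesis.

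In this article we ask whether factor adjustment needs a factor model at all. We obtain two results.

* **Every covariance matrix is an approximate factor model** (Theorem 1). Some choice of $r$ factors leaves a residual correlation matrix of norm at most $m/(r+1)$, and this constant is optimal. For Gaussian data the adjusted null $p$-values then obey the Chernoff bounds of about $r+1$ independent tests, whatever the degrees of freedom. On most coordinates, the same choice does nearly as well as any competing choice of far fewer factors.

* **Two conditions decide whether this adjustment can be learned** (Theorem 2). For Gaussian errors, fixed degrees of freedom and independently drawn effects, one procedure is valid and as powerful as every $r_0$-factor oracle, uniformly over all positive definite covariance matrices. It requires that zero be more probable than any small cluster of nonzero effects, and that $r_0=o(\min\{m,n\})$. If either condition fails, no procedure has these properties. Nothing is assumed about eigenvalues, residual variances, signal strength or the relative growth of $m$ and $n$, and the nulls may be a small minority.

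Several ideas come from elsewhere. The log-determinant argument for Theorem 1 is a constrained version of the one behind Tyler's estimator and radial isotropic position ([25]; [1]; [11]). Our scale equation is that of the regularized Tyler estimator ([24]), a ridge analogue of Lewis weights ([4]). Descending to the scales from above, with a population lower barrier, resembles the rescaling in [17]. Fourier methods for locating a null component appear in [15] and [19]. Our choice of spectral cut-off uses the pigeonhole argument familiar from regularity lemmas.

Section 2 gives the decomposition and its consequences for the FDP. Section 3 states the result for unknown covariance, and Section 4 describes the algorithm. Section 5 lists the limitations. Proofs are in the appendices.

## 2. Testing framework for an arbitrary covariance matrix

### 2.1. A universal factor structure

Let $\Sigma$ be a $K\times K$ covariance matrix. Its coordinates are divided into $m$ blocks, one for each test, and $\operatorname{bd}(\cdot)$ denotes the block-diagonal part of a matrix. In the *scalar case* every block has size one, so that $K=m$ and $\operatorname{bd}=\operatorname{diag}$.

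Call $\Psi$ an **$r$-residual** of $\Sigma$ if
$$0\preceq\Psi\preceq\Sigma\qquad\text{and}\qquad\operatorname{rank}(\Sigma-\Psi)\le r .$$
Equivalently, a $N(0,\Sigma)$ vector can be represented as $\Gamma Z+\eta$, where $Z\sim N(0,I_r)$ and $\eta\sim N(0,\Psi)$ are independent.

**Theorem 1.** *Let $0\le r<K$.*

*(i) Every $\Sigma\succeq0$ has an $r$-residual $\Psi$ such that*
$$\Psi\preceq\frac{K}{r+1}\operatorname{bd}(\Psi).\tag{1}$$
*If $\Sigma\succ0$ and $r\le K-2$, one can take $\Psi\succ0$.*

*(ii) In the scalar case, the constant $m/(r+1)$ cannot be lowered for any $m$ and $r$, even if $\Sigma$ is required to be positive definite.*

*(iii) In the scalar case, suppose that $0\prec\Psi\preceq\Sigma$ and $\Psi\preceq\lambda\operatorname{diag}(\Psi)$. Then every $r_0$-residual $\Psi^0$ of $\Sigma$ satisfies*
$$\sum_{i=1}^m\Big(1-\frac{\Psi^0_{ii}}{\Psi_{ii}}\Big)_+\le\lambda r_0.\tag{2}$$

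In the scalar case, (1) bounds the average absolute residual correlation by $(r+1)^{-1/2}$. The weak dependence condition (3) of [6] can therefore be met for every positive definite $\Sigma$, with $r$ an arbitrarily small power of $m$. At $r=m-1$, (1) forces $\Psi$ to be diagonal, which recovers the classical exact factor representation.

Part (iii) concerns power. Take the $\Psi$ of part (i) and any competing $r_0$-residual $\Psi^0$. Then $\Psi_{ii}\le\Psi^0_{ii}/(1-\delta)$ for all but a fraction $r_0/\{\delta(r+1)\}$ of the coordinates. Moreover, $\Psi_{ii}\le\Sigma_{ii}$ for every $i$.

**Remark 1.** Principal components do not yield Theorem 1. Let $m$ be a power of two and let $O$ be an orthogonal matrix with entries $\pm m^{-1/2}$. For $0<\varrho<1$, a multiple of
$$O\operatorname{diag}(1,\varrho,\dots,\varrho^{m-1})\,O^\top$$
is a correlation matrix. Removing its $r$ leading components leaves a matrix with constant diagonal. The residual correlation matrix thus has norm $m\varrho^r/\sum_{j=r}^{m-1}\varrho^j\ge(1-\varrho)m$. For small $\varrho$, the residuals are almost perfectly correlated for *every* $r<m$.

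### 2.2. Approximation of FDP

Suppose that the factors have been subtracted, so that test $i$ is based on the block $\mu_i+\eta_i$. Let $\mathcal I_0=\{i:\mu_i=0\}$ and $m_0=|\mathcal I_0|$. Given $p$-values $P_i$, let $V(t)$ and $S(t)$ count the null and non-null indices with $P_i\le t$. Put $R(t)=V(t)+S(t)$ and $\mathrm{FDP}(t)=V(t)/\{R(t)\vee1\}$.

**Proposition 1.** *Let $\eta\sim N(0,\Psi)$, where $0\prec\Psi\preceq\lambda\operatorname{bd}(\Psi)$. Suppose that $m_0\ge1$ and that, for each $i\in\mathcal I_0$, $P_i$ is a function of $\eta_i$ and is uniform on $[0,1]$. Then for all $\delta,t_0\in(0,1]$,*
$$\mathrm P\left\{\sup_{t_0\le t\le1}\Big|\frac{V(t)}{m_0t}-1\Big|>3\delta\right\}\le\frac4\delta\exp\Big(-\frac{\delta^2m_0t_0}{3\lambda}\Big).\tag{3}$$

In the framework of [6] there are $k$ independent columns with a common $m\times m$ covariance matrix. Apply the scalar case of Theorem 1 to that matrix. The residual panel has covariance $\Psi\otimes I_k$, so (3) holds with $\lambda=m/(r+1)$ for every $k$. Hence $m_0t/\{R(t)\vee1\}$ approximates $\mathrm{FDP}(t)$ in relative error, uniformly in $k$ and in $t\ge t_0$, as soon as $rt_0m_0/m\to\infty$.

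The block case covers unequal degrees of freedom and arbitrary cross-covariances. It also covers weighted quadratic forms, such as those used for SNP sets.

## 3. Testing $k$ linear constraints when the covariance matrix is unknown

### 3.1. Model and assumptions

We observe the $m\times n$ matrix
$$Y=BX^\top+\mathcal E .$$
The design $X$ is $n\times p$, with rank $p\le n/2$. The columns of $\mathcal E$ are independent $N(0,\Sigma)$ vectors, and $\Sigma\succ0$ is unknown. For the $i$-th row $\beta_i$ of $B$ we test $A\beta_i=0$, where $A$ is a $k\times p$ matrix of rank $k$.

Following [6], define
$$\mathcal P=X(X^\top X)^{-1}A^\top\{A(X^\top X)^{-1}A^\top\}^{-1/2},\qquad \mu_i=\{A(X^\top X)^{-1}A^\top\}^{-1/2}A\beta_i .$$
With $\nu=n-p$, put
$$W=Y\mathcal P=\mu+\mathcal E\mathcal P,\qquad\widehat\Sigma=\nu^{-1}Y\{I-X(X^\top X)^{-1}X^\top\}Y^\top .$$
The $k$ columns of $\mathcal E\mathcal P$ are independent $N(0,\Sigma)$ vectors. They are independent of $\widehat\Sigma$, which is a sample covariance matrix based on $\nu$ such vectors.

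Fix $k\ge1$, $\pi_0\in(0,1)$, $a\in(0,1]$ and $h>0$, and write $\pi_1=1-\pi_0$.

**Conditions.**

C1. The effects $\mu_1,\dots,\mu_m$ are independent of each other and of $\mathcal E$. Each $\mu_i$ is zero with probability $\pi_0$. Otherwise it is drawn from a distribution $G_i$ on $\mathbb R^k\setminus\{0\}$.

C2. Each $G_i$ gives mass at most $a$ to every ball of radius $h\Sigma_{ii}^{1/2}$.

The $G_i$ may depend on $i$, $m$, $n$ and $\Sigma$. When $a=1$, C2 is empty and the nonzero effects may be any fixed vectors.

Some condition on the location of the signals, such as C1, is unavoidable. If the signals take a common value and occupy exactly the units that share a dominant factor, they cannot be told apart from that factor; see the first calculation in Appendix D.

### 3.2. Matching the oracle factor-adjusted procedure

Let $\psi_t(s)$ be the power of the level-$t$ chi-squared test with $k$ degrees of freedom and non-centrality parameter $s$. Every positive definite $r_0$-residual $\Psi^0$ of $\Sigma$ defines an oracle. It knows the factors, the loadings and $\Psi^0$, and it uses the factor-adjusted statistics (17) of [6]. Its average power is
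$$F_1(t;\Psi^0)=\frac1m\sum_{i=1}^m\int\psi_t\big(\|x\|^2/\Psi^0_{ii}\big)\,dG_i(x).$$

Consider a sequence of problems with $m,n\to\infty$. We say that a possibly randomized rule for computing $p$-values **matches the $r_0$-factor oracles** if, for every $t\in(0,1)$,
$$\sup\mathrm E\Big|\frac{V(t)}m-\pi_0t\Big|\to0\qquad\text{and}\qquad\sup\mathrm E\Big\{\pi_1F_1(t;\Psi^0)-\frac{S(t)}m\Big\}_+\to0.\tag{4}$$
The suprema range over all $\Sigma\succ0$, all effects satisfying C1 and C2, and all positive definite $r_0$-residuals $\Psi^0$ of $\Sigma$. The choice $\Psi^0=\Sigma$ is included, so such a rule asymptotically loses no power relative to the unadjusted tests.

**Theorem 2.** *Let $m,n\to\infty$ at arbitrary relative rates, and let $r_0\ge1$ depend on $m$ and $n$. In the model of Section 3.1, a rule matching the $r_0$-factor oracles exists if and only if*
$$\pi_0>a\pi_1\qquad\text{and}\qquad r_0=o(\min\{m,n\}).\tag{5}$$
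*Under (5), the rule can be chosen without knowledge of $\pi_0$, $a$ or $h$. It also returns an estimate $\widehat\pi_0$ such that, uniformly over the model,*
$$\pi_0-o_p(1)\le\widehat\pi_0\le\pi_0+a\pi_1+o_p(1).\tag{6}$$

With unrestricted effects, the boundary is $\pi_0=1/2$. With diffuse effects, the nulls may be a small minority. The slack in (6) reflects the fact that a fraction $a$ of the signals may lie arbitrarily close to zero.

### 3.3. Consistency of the estimated FDP

In the manner of [23], define
$$\widehat{\mathrm{FDP}}(t)=\frac{m\widehat\pi_0t}{R(t)\vee1},\qquad\widehat t=\sup\{t\in[0,1]:\widehat{\mathrm{FDP}}(t)\le\alpha\}.$$

**Corollary 1.** *Use the rule of Theorem 2 with $r_0=o(\min\{m,n\})$, along any sequence of positive definite covariance matrices.*

*(i) Assume C1, C2 and $\pi_0>a\pi_1$. For each fixed $t\in(0,1)$,*
$$1-o_p(1)\le\widehat{\mathrm{FDP}}(t)/\mathrm{FDP}(t)\le1+a\pi_1/\pi_0+o_p(1).$$

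*(ii) Assume C1, and suppose that the nonzero values of $\mu_i/\Sigma_{ii}^{1/2}$ have a fixed atomless distribution. Then, for every $\pi_0\in(0,1)$, the ratio in (i) tends to one in probability.*

*(iii) In the setting of (i), suppose that some fixed $t_*\in(0,1)$ and some sequence of $r_0$-factor oracles satisfy*
$$\limsup\frac{(\pi_0+a\pi_1)t_*}{\pi_0t_*+\pi_1F_1(t_*;\Psi^0)}<\alpha .$$
*Then $\mathrm{FDP}(\widehat t)\le\alpha+o_p(1)$ and $S(\widehat t)/m\ge\pi_1F_1(t_*;\Psi^0)-o_p(1)$.*

**Remark 2.** Our assumptions and those of [6] are not nested, because [6] does not require C1. In exchange for C1 and C2 we drop the factor model, the variance bounds, the initial subset and the growth condition on $m$.

Roquain and Verzelen [22] show that an oracle cannot be mimicked under an unknown null distribution unless the signals are sparse. Their alternatives have arbitrary distributions. Ours are Gaussian shifts, and residual degrees of freedom are available.

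## 4. An adjustment algorithm without an initial subset

The algorithm makes no attempt to identify the factors or their number. Its inputs are an integer $r<m/2$ and a tolerance $\gamma\in(0,1/2]$. Put $\lambda=m/r$. It also uses an integer $J=J(k,\gamma)\ge1/\gamma$, specified in the proof of Lemma 4.

Let $e_i$ be the $i$-th coordinate vector. For $M\succeq0$ and $d\in[0,\infty)^m$, define
$$Q_i(b;M,d)=(e_i-b)^\top M(e_i-b)+\lambda\sum_jd_jb_j^2,\qquad g_i(M,d)=\min_{b\in\mathbb R^m}Q_i(b;M,d).$$
The map $g=(g_1,\dots,g_m)$ is nondecreasing in $d$, and $g_i(M,d)\le M_{ii}$. If $d>0$, $D=\operatorname{diag}(d)$ and $M_D=D^{-1/2}MD^{-1/2}$, then
$$g_i(M,d)=\big[M-M(M+\lambda D)^{-1}M\big]_{ii}=\lambda d_i\big[M_D(M_D+\lambda I)^{-1}\big]_{ii}.\tag{7}$$

Let $\varphi(y)=(1-\|y\|/\gamma)_+$ on $\mathbb R^k$. Fix a Schwartz function $\kappa$ such that
$$\sup_y\big|\mathrm E\,\kappa(y+\xi_0)-\varphi(y)\big|\le\gamma,\qquad\xi_0\sim N(0,I_k).\tag{8}$$
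To construct it, take a Schwartz probability density $\omega$ with compactly supported Fourier transform, scaled so that $\int\|y\|\,\omega(y)\,dy\le\gamma^2$. Then $|\varphi*\omega-\varphi|\le\gamma$. Obtain $\kappa$ by multiplying the Fourier transform of $\varphi*\omega$ by $e^{\|s\|^2/2}$.

**(a) [Find the scales]:** Starting from $d_i=\widehat\Sigma_{ii}$, iterate $d\leftarrow g(\widehat\Sigma,d)$. The iterates decrease to a limit $\widehat d$. If some $\widehat d_i=0$, return $P_i\equiv1$ and $\widehat\pi_0=1$. Otherwise put
$$D=\operatorname{diag}(\widehat d),\qquad\widehat\Omega=D^{-1/2}\widehat\Sigma D^{-1/2},\qquad H=\widehat\Omega(\widehat\Omega+\lambda I)^{-1}.$$
By (7), $H_{ii}=r/m$ for every $i$.

**(b) [Choose a subspace]:** Let $q(\zeta)$ be the number of eigenvalues of $H$ that exceed $\zeta$. Choose $\zeta\in\{2^{-j}:J<j\le2J\}$ to minimize $\zeta q(\zeta)$. Let $U$ be the span of the corresponding $q=q(\zeta)$ eigenvectors, and let $\Pi$ be the orthogonal projection onto $U$.

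**(c) [Equalize the variances]:** Put $\widehat v_i=[(I-\Pi)\widehat\Omega(I-\Pi)]_{ii}$. Draw independent $N(0,I_k)$ vectors $\xi_i$ and set
$$\widetilde W_i=\{(1-\zeta)/\widehat d_i\}^{1/2}\,W_i+\{1-(1-\zeta)\widehat v_i\}^{1/2}\,\xi_i .$$
The second square root is real, by (12) below.

**(d) [Estimate the common component]:** Let $U^k$ be the set of $m\times k$ matrices with columns in $U$. Choose $\widehat f\in U^k$ that maximizes
$$\widehat\Phi(f)=\frac1m\sum_{i=1}^m\kappa(\widetilde W_i-f_i)$$
to within $\gamma$. Let $P_i$ be the upper $\chi^2_k$ tail probability of $\|\widetilde W_i-\widehat f_i\|^2$. Let $\widehat\pi_0$ be $\widehat\Phi(\widehat f)$ truncated to $[0,1]$.

For the analysis, write $\widetilde W=\theta+f^\circ+\eta$, where
$$\theta=\sqrt{1-\zeta}\,D^{-1/2}\mu,\qquad f^\circ=\sqrt{1-\zeta}\,\Pi D^{-1/2}\mathcal E\mathcal P\in U^k .$$
Put $\Omega=D^{-1/2}\Sigma D^{-1/2}$. Given $\widehat\Sigma$ and $\mu$, the columns of $\eta$ are independent $N(0,\Xi)$ vectors, where
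$$\Xi=(1-\zeta)(I-\Pi)\Omega(I-\Pi)+\operatorname{diag}\{1-(1-\zeta)\widehat v_i\}.$$
With $\widehat\Delta=\widehat f-f^\circ$, the adjusted data are $\widetilde W-\widehat f=\theta+\eta-\widehat\Delta$.

**Proposition 2.** *Assume C1, C2 and $\pi_0>a\pi_1$, and fix $\gamma\le\min\{h,1\}/2$. Suppose that $r_0\ge1$, $r_0=o(r)$, $r=o(\min\{m,n\})$ and $\log m=o(n)$. With probability tending to one, the following hold.*

*(i) $m^{-1}\sum_i(1-\Psi^0_{ii}/\widehat d_i)_+=o(1)$ for all $r_0$-residuals $\Psi^0$ of $\Sigma$.*

*(ii) $\max_i|\Xi_{ii}-1|=o(1)$ and $\|\Xi\|\le m/r$.*

*(iii) $\|\widehat\Delta_i\|<\gamma$ for all but at most $15\gamma m/(\pi_0-a\pi_1)$ indices.*

*(iv) $\pi_0-8\gamma\le\widehat\pi_0\le\pi_0+a\pi_1+8\gamma$.*

*The $o(1)$ terms and the exceptional probability have bounds that depend only on $k,\gamma,m,n,r$ and $r_0$.*

The condition $\log m=o(n)$ is removed in the proof of Theorem 2 by running the algorithm on batches of units.

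**Remark 3.** Two extensions follow from the same proof.

First, if $\Sigma$ is known, as in [8], one can take $\widehat\Sigma=\Sigma$. The condition on the number of factors then becomes $r_0=o(m)$.

Second, suppose that unbalanced batches add to $W$ a fixed bias $\Upsilon$ with $\operatorname{tr}(\Upsilon^\top\Sigma^{-1}\Upsilon)\le r_0$. After scaling, its projection onto $U^k$ is absorbed into $f^\circ$. The remainder has squared Frobenius norm at most $r_0\|\Xi\|=o(m)$. Appendix C uses the adjusted data only through averages of Lipschitz functions, so (4) and (6) still hold.

## 5. Concluding remarks

The factor structure on which adjusted testing relies is present in every covariance matrix. In the Gaussian model of Section 3, the benefits of adjustment are limited only by the two conditions in (5).

Theorem 1 and Proposition 1 are finite-sample statements, valid for all degrees of freedom. Theorem 2 is asymptotic and treats fixed $k$ and fixed thresholds. Its algorithm involves a nonconvex maximization and a tolerance that decreases slowly. We have not studied it numerically, and it should be read as establishing what is attainable. Rates, an efficient algorithm, and versions of Theorem 2 for large $k$ or non-normal errors remain open.

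## Appendix A: Notation index

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A single subscript on an $m\times k$ matrix selects a row. Inequalities between vectors are coordinatewise.

| Symbol | Description | Section |
|---|---|---|
| $\Psi$, $\Psi^0$ | Residual covariance matrices | 2 |
| $r$, $r_0$ | Factor budgets of the procedure and of an oracle | 2 |
| $a$, $h$ | Concentration parameters of the effects | 3 |
| $\psi_t$, $F_1$ | Power of one test and average oracle power | 3 |
| $\widehat d$, $H$ | Estimated scales and ridge smoother | 4 |
| $\zeta$, $U$, $q$, $\Pi$ | Cut-off, subspace, its dimension and its projection | 4 |
| $\varphi$, $\kappa$ | Bump function and its approximate deconvolution | 4 |

## Appendix B: Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** (i) First let $\Sigma\succ0$ and $\lambda>1$. Over $0\prec\Psi\preceq\Sigma$, minimize
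$$\ell(\Psi)=\log\det\operatorname{bd}(\Psi)-\lambda\log\det\Psi .$$
Fischer's inequality $\det\Psi\le\det\operatorname{bd}(\Psi)$ gives $\ell(\Psi)\ge-(\lambda-1)\log\det\Psi$. Hence the sublevel sets are compact, and a minimizer $\Psi\succ0$ exists. Write $D=\operatorname{bd}(\Psi)$. The gradient of $\ell$ at $\Psi$ is $G=D^{-1}-\lambda\Psi^{-1}$.

For every vector $x$, the direction $-xx^\top$ is feasible. Therefore $G\preceq0$, which is equivalent to $\Psi\preceq\lambda D$.

The direction $\Sigma-\Psi$ is also feasible, so $\operatorname{tr}\{G(\Sigma-\Psi)\}\ge0$. Since $-G$ and $\Sigma-\Psi$ are positive semidefinite, this forces $G(\Sigma-\Psi)=0$. Thus $\operatorname{rank}(\Sigma-\Psi)\le s:=\dim\ker G$.

The number $s$ is the multiplicity of $\lambda$ as an eigenvalue of $D^{-1/2}\Psi D^{-1/2}$. That matrix is positive definite and has trace $K$. Since $\lambda>1$, we have $s<K$. The remaining eigenvalues are positive, so $s\lambda<K$. Taking $\lambda=K/(r+1)$ gives $s\le r$, which proves (i) for $\Sigma\succ0$ and $r\le K-2$.

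For $r=K-1$, let $\lambda\downarrow1$. For singular $\Sigma$, apply the result to $\Sigma+\epsilon I$ and let $\epsilon\downarrow0$. In both cases the residuals are bounded, and the required relations pass to a subsequential limit.

(ii) Let $\Sigma=\Gamma\Gamma^\top$, where $\Gamma$ is $m\times(r+1)$ and any $r+1$ of its rows are linearly independent. An $r$-residual has the form $\Gamma M\Gamma^\top$, where $M\succeq0$ has rank $s$ with $1\le s\le r+1$. At most $r+1-s$ rows of $\Gamma$ lie in $\ker M$, so at least $m-r-1+s$ residual variances are positive. The correlation matrix of those coordinates has rank at most $s$. Its norm is therefore at least
$$\frac{m-r-1+s}{s}\ge\frac m{r+1}.$$
A smaller constant that worked for all positive definite matrices would also work for this $\Sigma$, by the limiting argument in (i).

(iii) Let $D=\operatorname{diag}(\Psi)$ and $N=D^{-1/2}(\Psi-\Psi^0)D^{-1/2}$. Since $\Psi-\Psi^0\preceq\Sigma-\Psi^0$, the matrix $N$ has at most $r_0$ positive eigenvalues. Since $\Psi-\Psi^0\preceq\lambda D$, each is at most $\lambda$. The positive part $N_+$ satisfies $N\preceq N_+$, so $\sum_i(N_{ii})_+\le\operatorname{tr}N_+\le\lambda r_0$. ∎

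**Proof of Proposition 1.** We use Theorem 1(i) of [3]. It states that if a centered Gaussian vector with blocks $\eta_i$ has covariance $\Psi\preceq\lambda\operatorname{bd}(\Psi)$, then
$$\mathrm E\prod_iw_i(\eta_i)\le\prod_i\{\mathrm E\,w_i(\eta_i)^\lambda\}^{1/\lambda}$$
for all nonnegative measurable $w_i$. Consequently, for every real $s$,
$$\mathrm E\,e^{sV(t)/\lambda}\le(1-t+te^s)^{m_0/\lambda}.$$
The usual Chernoff calculation gives
$$\mathrm P\{|V(t)-m_0t|>\delta m_0t\}\le2\exp\{-\delta^2m_0t/(3\lambda)\}.$$

Put $u=\delta^2m_0t_0/(3\lambda)$. If $u<1$, (3) is trivial. Otherwise, apply the last bound at the points $t_j=t_0(1+\delta)^j<1$, and note that $V(1)=m_0$. The total failure probability is at most $2\sum_{j\ge0}e^{-u-j\delta}\le4e^{-u}/\delta$. Outside this event, monotonicity of $V$ places $V(t)/(m_0t)$ between $(1-\delta)/(1+\delta)$ and $(1+\delta)^2$ for all $t\ge t_0$. Both numbers are within $3\delta$ of one. ∎

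## Appendix C: Consistency of the adjustment algorithm

We first prove four lemmas under the assumptions of Proposition 2. They use the following published results.

* **Sample covariance** ([18]). Let $\widehat N$ be the sample covariance of $\nu$ independent centered Gaussian vectors with covariance $N$, where $\|N\|\le1$. For $u\ge1$, with probability at least $1-e^{-u}$, we have $\|\widehat N-N\|\le C\max\{\sqrt x,x\}$. Here $x=(\operatorname{tr}N+u)/\nu$ and $C$ is an absolute constant.

* **Packing** ([14]). Consider a class of $[0,1]$-valued functions with pseudo-dimension at most $q$. For any probability measure, it contains at most $e(q+1)(2e/\delta)^q$ functions that are pairwise more than $\delta$ apart in $L_1$.

* **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$.

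Put $\varepsilon=C_0\{(r+\log m)/\nu\}^{1/2}$, where $C_0$ is a sufficiently large absolute constant. Then $\varepsilon\to0$ and $\lambda\to\infty$, so we may assume $\varepsilon\le1/4$ and $\lambda>2$.

**Lemma 1.** *With probability at least $1-1/m$, we have $\widehat d>0$ and*
$$|x^\top(\widehat\Sigma-\Sigma)x|\le\varepsilon\Big(x^\top\Sigma x+\lambda\sum_{j\ne i}\widehat d_jx_j^2\Big)\quad\text{for all }i\text{ and all }x\in\mathbb R^m.\tag{9}$$

**Proof.** By (7), $g_i(\Sigma,s\mathbf 1)/s\to\lambda>2$ as $s\downarrow0$. Start from $s\mathbf1$ with $s$ small and iterate $d\mapsto g(\Sigma,d)/2$. The iterates increase and are bounded. Their limit $d^*>0$ satisfies $g(\Sigma,d^*)=2d^*$. With $D^*=\operatorname{diag}(d^*)$, (7) gives
$$\operatorname{tr}\{\Sigma(\Sigma+\lambda D^*)^{-1}\}=2m/\lambda=2r .$$

Let $M_i=\Sigma+\lambda D^*-\lambda d_i^*e_ie_i^\top$, so that $M_i\succeq\Sigma$. The matrix
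$$\Sigma^{1/2}\{M_i^{-1}-(\Sigma+\lambda D^*)^{-1}\}\Sigma^{1/2}$$
has rank one and lies between $0$ and $I$. Hence $N_i=M_i^{-1/2}\Sigma M_i^{-1/2}$ has norm at most one and trace at most $2r+1$. Apply the sample covariance bound to each $N_i$ with $u=2\log m$. With probability at least $1-1/m$, this gives (9) with $d^*$ in place of $\widehat d$.

Work on that event. Taking $x=e_i-b$ yields $Q_i(b;\widehat\Sigma,d^*)\ge(1-\varepsilon)Q_i(b;\Sigma,d^*)$ for all $b$. Therefore
$$\widehat\Sigma_{ii}\ge g_i(\widehat\Sigma,d^*)\ge2(1-\varepsilon)d_i^*\ge d_i^* .$$
By monotonicity of $g$, every iterate in step (a) is at least $d^*$. So $\widehat d\ge d^*$, and (9) follows. ∎

From now on we condition on a value of $\widehat\Sigma$ in the event of Lemma 1.

**Lemma 2.** *We have $\widehat d_i\le(1+\varepsilon)\Sigma_{ii}$ for all $i$. Moreover, every $r_0$-residual $\Psi^0$ of $\Sigma$ satisfies*
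$$\frac1m\sum_i(1-\Psi^0_{ii}/\widehat d_i)_+\le\varepsilon+2r_0/r .\tag{10}$$

**Proof.** Let $\Psi=\{\Sigma^{-1}+(\lambda D)^{-1}\}^{-1}$. Then $\Psi\preceq\Sigma$ and $\Psi\preceq\lambda D$, and (7) gives $\Psi_{ii}=g_i(\Sigma,\widehat d)$. Taking $x=e_i-b$ in (9) shows that
$$\widehat d_i=g_i(\widehat\Sigma,\widehat d)\le(1+\varepsilon)\Psi_{ii}.$$
This proves the first claim. It also gives $\Psi\preceq(1+\varepsilon)\lambda\operatorname{diag}(\Psi)$ and
$$(1-\Psi^0_{ii}/\widehat d_i)_+\le\varepsilon+(1-\Psi^0_{ii}/\Psi_{ii})_+ .$$
Now apply Theorem 1(iii). ∎

**Lemma 3.** *For fixed $J$, we have $\max_i|\Xi_{ii}-1|\le3\cdot4^J\varepsilon$. For all sufficiently large $m$ and $n$,*
$$m/\|\Xi\|\ge\max\{r,\ J(q+1)/6\}.\tag{11}$$

**Proof.** We have $\widehat\Omega=\lambda H(I-H)^{-1}$, and the eigenvalues of $H$ on $U^\perp$ are at most $\zeta$. Hence
$$(1-\zeta)(I-\Pi)\widehat\Omega(I-\Pi)\preceq\lambda H(I-\Pi).\tag{12}$$
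The right side is at most $\lambda H$, so $(1-\zeta)\widehat v_i\le\lambda H_{ii}=1$. It is also at most $\lambda\zeta I$.

After rescaling, (9) reads
$$|x^\top(\widehat\Omega-\Omega)x|\le\varepsilon\Big(x^\top\Omega x+\lambda\sum_{j\ne i}x_j^2\Big).\tag{13}$$
Take $x=(I-\Pi)e_i$ and write $v_i=x^\top\Omega x$. Since $\Pi\preceq H/\zeta$, we have $\sum_{j\ne i}x_j^2\le\Pi_{ii}\le1/(\lambda\zeta)$. Thus $|\widehat v_i-v_i|\le\varepsilon(v_i+1/\zeta)$. As $\widehat v_i\le2\le1/\zeta$, this implies $v_i\le2/\zeta$. Therefore
$$|\Xi_{ii}-1|\le|v_i-\widehat v_i|\le3\varepsilon/\zeta\le3\cdot4^J\varepsilon .$$

Inequality (13) also gives $(1-\varepsilon)\Omega\preceq\widehat\Omega+\varepsilon\lambda I$. Combining this with (12), we obtain, for large $m$ and $n$,
$$\|\Xi\|\le\frac{\lambda(\zeta+\varepsilon)}{1-\varepsilon}+1\le2\lambda\zeta .$$
So $m/\|\Xi\|\ge r/(2\zeta)\ge r$.

Finally, $\sum_j2^{-j}q(2^{-j})\le2\operatorname{tr}H=2r$. The choice of $\zeta$ among $J$ values gives $\zeta q\le2r/J$. Since $\zeta\le1/J$, we get $\zeta(q+1)\le3r/J$, and hence $r/(2\zeta)\ge J(q+1)/6$. ∎

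Inequality (11) says that the effective number of independent rows is a large multiple of the dimension being fitted. This is what makes deconvolution possible uniformly over $U^k$. Define
$$\Phi(\Delta)=\frac1m\sum_i\mathrm E\,\varphi(\theta_i-\Delta_i),$$
where the expectation is over $\mu$.

**Lemma 4.** *There is a $J=J(k,\gamma)\ge1/\gamma$ such that, with probability tending to one,*
$$\sup_{\Delta\in U^k}|\widehat\Phi(f^\circ+\Delta)-\Phi(\Delta)|\le7\gamma .\tag{14}$$

**Proof.** Let $L\ge1/\gamma$ bound both $|\kappa|$ and its Lipschitz constant. Choose $T\ge1$ so that $|\kappa(y)|\le\gamma/2$ whenever $\|y\|\ge T/2$, and so that $16Lk/T^2\le\gamma$. Let $[y]$ denote the result of truncating every coordinate of $y$ to $[-T,T]$. Then $\varphi([y])=\varphi(y)$. If $[y]\ne y$, both vectors have norm at least $T$. Hence, for all $y$ and $z$,
$$|\kappa(y+z)-\kappa([y]+z)|\le\gamma+8L\|z\|^2/T^2.\tag{15}$$

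*Step I: covering.* Fix $\theta$, and regard each column of $[\theta-\Delta]$ as a function of $i$. As $\Delta$ ranges over $U^k$, that column ranges over a class of pseudo-dimension at most $q$. Indeed, the class is obtained from a $q$-dimensional linear space by a translation and a monotone map.

Apply the packing bound to each column. For every $\delta>0$, the set $\{[\theta-\Delta]:\Delta\in U^k\}$ then has a $\delta$-net in the norm $m^{-1}\sum_i\|y_i\|$ with at most $e^{C(\delta)(q+1)}$ points. The constant $C(\delta)$ depends only on $\delta$, $k$ and $\gamma$. Put $C_1=C(\gamma/L)$, and choose $J\ge1/\gamma$ with
$$\gamma^2J/(12L^2)\ge2C_1 .$$

*Step II: the noise.* Condition on $\theta$ and take a $(\gamma/L)$-net. For each point $y$ of the net, the map $\eta\mapsto m^{-1}\sum_i\kappa(y_i+\eta_i)$ is $L/\sqrt m$-Lipschitz in the Frobenius norm. By Gaussian concentration and (11), the probability that one of these averages deviates from its mean by more than $\gamma$ is at most
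$$2\exp\Big\{C_1(q+1)-\frac{\gamma^2m}{2L^2\|\Xi\|}\Big\}\le2\exp\Big(-\frac{\gamma^2r}{4L^2}\Big)\to0 .$$
By (8) and Lemma 3, each mean is within $\gamma+o(1)$ of $m^{-1}\sum_i\varphi(y_i)$. Passing to the net changes the average of $\kappa$ and the average of $\varphi$ by at most $\gamma$ each.

The average $m^{-1}\sum_i\|\eta_i\|^2$ has mean $k+o(1)$ and variance $2k\operatorname{tr}(\Xi^2)/m^2=O(1/r)$. It is therefore at most $2k$ with probability tending to one. By (15), truncation then costs at most $2\gamma$. Altogether, with probability tending to one,
$$\sup_{\Delta\in U^k}\Big|\frac1m\sum_i\{\kappa(\theta_i-\Delta_i+\eta_i)-\varphi(\theta_i-\Delta_i)\}\Big|\le6\gamma+o(1).$$

*Step III: the effects.* The $\theta_i$ are independent. Symmetrize, condition on $\theta$, and apply the maximal inequality for finitely many Rademacher averages to a $\delta$-net. This gives
$$\mathrm E\sup_{\Delta\in U^k}\Big|\frac1m\sum_i\varphi(\theta_i-\Delta_i)-\Phi(\Delta)\Big|\le\frac{2\delta}\gamma+2\Big[\frac{2\{\log2+C(\delta)(q+1)\}}m\Big]^{1/2}.$$
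Here $q\le r/\zeta\le4^Jr=o(m)$ and $\delta$ is arbitrary, so the left side tends to zero. Together with Step II, this proves (14). ∎

**Proof of Proposition 2.** Parts (i) and (ii) follow from Lemmas 2 and 3.

By Lemma 2, a ball of radius $\gamma$ for $\theta_i$ corresponds to a ball for $\mu_i$ of radius at most $2\gamma\Sigma_{ii}^{1/2}\le h\Sigma_{ii}^{1/2}$. By C2, it has probability at most $a$ given $\mu_i\ne0$. In particular,
$$\pi_0\le\Phi(0)\le\pi_0+a\pi_1 .\tag{16}$$

The function $\rho(y)=1-\varphi(y)=\min\{\|y\|/\gamma,1\}$ is subadditive, and $\varphi$ vanishes outside the ball of radius $\gamma$. Hence
$$\varphi(\theta_i-\Delta_i)-\varphi(\theta_i)\le\rho(\Delta_i)\,\mathbf 1\{\|\theta_i-\Delta_i\|<\gamma\}.$$
When $\theta_i=0$, the left side equals $-\rho(\Delta_i)$. Taking expectations, we obtain, for every $\Delta$,
$$\Phi(0)-\Phi(\Delta)\ge(\pi_0-a\pi_1)\,\frac1m\sum_i\rho(\Delta_i).\tag{17}$$

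Step (d) gives $\widehat\Phi(\widehat f)\ge\widehat\Phi(f^\circ)-\gamma$. On the event (14), it follows that $\Phi(\widehat\Delta)\ge\Phi(0)-15\gamma$. Since $\rho(y)=1$ for $\|y\|\ge\gamma$, (17) yields (iii). On the same event,
$$\Phi(0)-8\gamma\le\widehat\Phi(\widehat f)\le\Phi(\widehat\Delta)+7\gamma\le\Phi(0)+7\gamma .$$
With (16), this yields (iv). None of the error bounds in Lemmas 1–4 involves $\Sigma$, $\pi_0$ or the $G_i$. ∎

**Proof of sufficiency in Theorem 2.** Choose $r$ with $r_0=o(r)$ and $r=o(\min\{m,n\})$. Suppose first that $m\le n^2$, so that Proposition 2 applies.

Fix $\gamma$ and $t$, and let $z>0$ be such that $z^2$ is the upper $t$-quantile of $\chi_k^2$. Choose $(1/\gamma)$-Lipschitz functions $w_-$ and $w_+$ with
$$\mathbf1\{\|y\|\ge z+2\gamma\}\le w_-(y)\le\mathbf1\{\|y\|\ge z+\gamma\},$$
$$\mathbf1\{\|y\|\ge z-\gamma\}\le w_+(y)\le\mathbf1\{\|y\|\ge z-2\gamma\}.$$
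By Proposition 2(iii), all but $O(\gamma m)$ indices satisfy
$$w_-(\theta_i+\eta_i)\le\mathbf1\{P_i\le t\}\le w_+(\theta_i+\eta_i).$$

Sum these bounds over the null indices, or over the non-null indices, and divide by $m$. Each of the following replacements costs $o_p(1)$:

1. Replace the sum by its mean given $\mu$, using Gaussian concentration and $\|\Xi\|\le m/r$.
2. Replace each $\Xi_{ii}$ by one, using Proposition 2(ii).
3. Replace the result by its mean over $\mu$, using C1 and Chebyshev's inequality.

The standard normal density is bounded, so $\mathrm P\{|\,\|y+\xi_0\|-z|\le2\gamma\}=O(\gamma)$ uniformly in $y$. We conclude that
$$V(t)/m=\pi_0t+O(\gamma)+o_p(1),$$
$$\frac{S(t)}m=\frac{\pi_1}m\sum_i\int\psi_t\Big(\frac{(1-\zeta)\|x\|^2}{\widehat d_i}\Big)dG_i(x)+O(\gamma)+o_p(1).$$

By Proposition 2(i) and $\zeta\le\gamma$, all but $o(m)$ indices satisfy $(1-\zeta)/\widehat d_i\ge(1-\gamma)^2/\Psi^0_{ii}$. The function $\psi_t$ is continuous, increasing and bounded on $[0,\infty)$. Hence
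$$\sup_{s\ge0}\{\psi_t(s)-\psi_t((1-\gamma)^2s)\}\to0\qquad\text{as }\gamma\to0 .$$

Thus the two expectations in (4), and the expected distance from $\widehat\pi_0$ to $[\pi_0,\pi_0+a\pi_1]$, are each bounded by a sum of two terms. The first tends to zero with $\gamma$ and does not depend on $m$ or $n$. The second tends to zero as $m,n\to\infty$ for each fixed $\gamma$, and does not depend on $t$, $\pi_0$, $a$, $h$, $\Sigma$ or the $G_i$. Letting $\gamma\to0$ sufficiently slowly gives (4) and (6) for a rule that uses none of these quantities.

If $m>n^2$, divide the units into batches with sizes between $\lfloor n^2/2\rfloor$ and $n^2$. Run the algorithm on each batch, and average the estimates $\widehat\pi_0$ with weights proportional to batch size. A principal submatrix of $\Psi^0$ is an $r_0$-residual of the corresponding submatrix of $\Sigma$. The preceding bounds therefore hold uniformly over the batches, and averaging them completes the proof. ∎

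**Proof of Corollary 1.** The ratio in (i) equals $m\widehat\pi_0t/V(t)$, so (i) follows from (4) and (6).

For an atomless distribution on $\mathbb R^k$, the largest mass of a ball of radius $h$ tends to zero with $h$. In (ii), C2 therefore holds for every $a>0$ with a suitable $h$. The rule depends on neither parameter, so we may let $a\downarrow0$ in (i).

In (iii), (4) and (6) give $\widehat t\ge t_*$ with probability tending to one. This implies the bound on $S(\widehat t)$. By monotonicity, $V(t)/m$ converges to $\pi_0t$ uniformly on $[0,1]$, in probability. Also $\widehat{\mathrm{FDP}}(\widehat t)\le\alpha$, because $R$ is nondecreasing. Hence $\mathrm{FDP}(\widehat t)\le\alpha V(\widehat t)/(m\widehat\pi_0\widehat t)\le\alpha+o_p(1)$. ∎

## Appendix D: Necessity of the two conditions

Suppose that a rule satisfies (4), and fix $t\in(0,1)$. In every construction below, $\Sigma_{ii}\ge1$ and the mean of $Y$ given $\mu$ is $\mu\mathcal P^\top$.

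To satisfy C2, we place surplus mass far from the origin. Fix a unit vector $u\in\mathbb R^k$. The *remote points* of unit $i$ are
$$j(2m+2h)\Sigma_{ii}^{1/2}u,\qquad j=1,\dots,\lceil1/a\rceil .$$
They are more than $2h\Sigma_{ii}^{1/2}$ away from one another and from the ball of radius $\sqrt m$ about the origin.

**The condition $\pi_0>a\pi_1$.** Suppose that $\pi_0\le a\pi_1$, so that $\pi_0\le\pi_1$. Let $\Sigma=I+m^2\mathbf1\mathbf1^\top$, which has $\Psi^0=I$ as a 1-residual. Put $v=\sqrt m\,u$.

In the first model, $\mu_i$ equals $0$ with probability $\pi_0$ and equals $v$ with probability $\pi_0$. With the remaining probability it is uniform on the remote points. In the second model, every $\mu_i$ is replaced by $\mu_i-v$. Both models satisfy C1 and C2, because $\pi_0/\pi_1\le a$. In both, $F_1(t;I)\to1$.

Condition on the effects of the first model. The Kullback–Leibler divergence between the two laws of $Y$ is
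$$\tfrac12\|v\|^2\,\mathbf1^\top\Sigma^{-1}\mathbf1=\frac{m^2}{2(1+m^3)}\to0 .$$
Let $\mathcal I$ be the null set of the first model. By Pinsker's inequality, the two joint laws of $(\mathcal I,Y)$ differ by $o(1)$ in total variation.

In the first model, (4) forces the rule to leave $\{\pi_0(1-t)+o_p(1)\}m$ members of $\mathcal I$ unrejected. The same must then hold in the second model, where every member of $\mathcal I$ is non-null. There we get $S(t)/m\le\pi_1-\pi_0(1-t)+o_p(1)$, which contradicts (4).

**The condition $r_0=o(\min\{m,n\})$.** If it fails, there are $c\in(0,1/2]$ and a subsequence along which either $r_0\ge cm$ or $r_0\ge cn$.

Let $G_i$ put mass $a$ uniformly on the unit sphere and mass $1-a$ uniformly on the remote points. Then C2 holds. Consider testing $\mu=0$ against a uniformly distributed unit vector $\mu$, from one observation of $N(\mu,s^{-1}I_k)$. The likelihood ratio increases with the norm of the observation. By the Neyman–Pearson lemma, the greatest power at size $t'$ is $\psi_{t'}(s)$. This function is continuous and concave in $t'$, and strictly increasing in $s$ for $t'\in(0,1)$.

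*Case $r_0\ge cm$.* Take $\Sigma=I$. Let $\Psi^0$ be diagonal, with $\lfloor cm\rfloor$ entries equal to $1/2$ and the rest equal to one. The rows of $Y$ are independent, so the other rows serve only as randomization in the $i$-th test. By (4), the average size of the $m$ tests tends to $t$. Jensen's inequality gives
$$\mathrm E\,S(t)/m\le\pi_1\{1-a+a\psi_t(1)\}+o(1).$$
On the other hand, $F_1(t;\Psi^0)\to1-a+a\{(1-c)\psi_t(1)+c\psi_t(2)\}$. This contradicts (4).

*Case $r_0\ge cn$.* Let $\Gamma$ be an $m\times\lfloor cn\rfloor$ matrix with independent standard normal entries. Take $\Sigma=\Gamma\Gamma^\top+I$ and $\Psi^0=I$. Since (4) is uniform, it remains true after averaging over $\Gamma$.

Write $\mathcal E=\Gamma Z^\top+\mathcal E'$, where $Z$ and $\mathcal E'$ have independent standard normal entries, and condition on $Z$. The rows of $Y$ are then independent. If $\mu_i$ is zero or lies on the unit sphere, row $i$ has distribution $N(\mathcal P\mu_i,I+ZZ^\top)$. A sufficient statistic for $\mu_i$ has distribution $N(\mu_i,\Lambda^{-1})$, where
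$$\Lambda=\mathcal P^\top(I+ZZ^\top)^{-1}\mathcal P .$$

Let $\Pi_Z$ be the projection onto the column space of $Z$. Since $c\le1/2$, the nonzero eigenvalues of $ZZ^\top$ all exceed one with probability tending to one. On that event, $(I+ZZ^\top)^{-1}\preceq I-\Pi_Z/2$. The column space is uniformly distributed and $\mathcal P^\top\mathcal P=I_k$, so $\mathcal P^\top\Pi_Z\mathcal P\to cI_k$ in probability. Thus $\Lambda\preceq(1-c/3)I_k$ with probability tending to one.

For such $Z$, the sufficient statistic can be generated from an observation of $N\{\mu_i,(1-c/3)^{-1}I_k\}$ by adding independent noise. Apply the Neyman–Pearson bound given $Z$, and then Jensen's inequality over $i$ and $Z$. This gives
$$\mathrm E\,S(t)/m\le\pi_1\{1-a+a\psi_t(1-c/3)\}+o(1).$$
Since $F_1(t;I)\to1-a+a\psi_t(1)$, this again contradicts (4). The proof of Theorem 2 is complete. ∎

## References

[1] Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, **134**, 335–361.

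[2] Benjamini, Y., and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc. B*, **57**, 289–300.

[3] Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, **280**, 643–689.

[4] Cohen, M. B., and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proc. 47th ACM Symp. Theory of Computing*, 183–192.

[5] Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

[6] Du, L., and Zhang, C. (2017). Estimation of false discovery proportion in multiple testing: From normal to chi-squared test statistics. *Electron. J. Statist.*, **11**, 1048–1091.

[7] Fan, J., and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *J. R. Statist. Soc. B*, **79**, 1143–1164.

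[8] Fan, J., Han, X., and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Am. Statist. Ass.*, **107**, 1019–1035.

[9] Fan, J., Ke, Y., Sun, Q., and Zhou, W.-X. (2019). FarmTest: Factor-adjusted robust multiple testing with approximate false discovery control. *J. Am. Statist. Ass.*, **114**, 1880–1893.

[10] Fan, J., and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *J. Am. Statist. Ass.*, **117**, 909–924.

[11] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, **65**, 612–625.

[12] Friguet, C., Kloareg, M., and Causeur, D. (2009). A factor model approach to multiple testing under dependence. *J. Am. Statist. Ass.*, **104**, 1406–1415.

[13] Harada, K. (2026). Density power factor adjustment for adaptive false discovery rate control under factor dependence. arXiv:2612.16043.

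[14] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, **69**, 217–232.

[15] Jin, J., and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Am. Statist. Ass.*, **102**, 495–506.

[16] Ke, Z. T., Xue, L., and Yang, F. (2019). Diagonally-dominant principal component analysis. arXiv:1906.00051.

[17] Kelner, J. A., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[18] Koltchinskii, V., and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, **23**, 110–133.

[19] Kotekal, S., and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

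[20] Leek, J. T., and Storey, J. D. (2008). A general framework for multiple testing dependence. *Proc. Natl. Acad. Sci.*, **105**, 18718–18723.

[21] Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

[22] Roquain, E., and Verzelen, N. (2022). False discovery rate control with unknown null distribution: Is it possible to mimic the oracle? *Ann. Statist.*, **50**, 1095–1123.

[23] Storey, J. D., Taylor, J. E., and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Statist. Soc. B*, **66**, 187–205.

[24] Sun, Y., Babu, P., and Palomar, D. P. (2014). Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms. *IEEE Trans. Signal Process.*, **62**, 5143–5156.

[25] Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, **15**, 234–251.

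[26] Wang, J., Zhao, Q., Hastie, T., and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.*, **45**, 1863–1894.
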